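# Adding inequalities to turn circuits into test sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The circuits of a constraint matrix form a test set for its linear programs, but in general not for its integer programs. We ask whether finitely many added inequalities can make the circuits a test set for the integer programs of the enlarged system, with arbitrary right hand sides. For one objective function, with ties broken by a fixed order, we show that this is always possible. For all objective functions at once it can be impossible. In every dimension $d\ge4$ there is a system none of whose finite extensions has a universal Gröbner basis consisting of circuits. In particular, the state polytope of such an extension is never a secondary polytope. For $d\le2$ a suitable extension always exists, and the case $d=3$ is left open.

## 1 Introduction

A linear program can be solved by moving along circuits of its constraint matrix, whereas an integer program usually needs further directions. The classical way to bring an integer program closer to a linear one is to add inequalities. This paper asks whether that also works on the level of test sets.

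A *configuration* is a finite set $B\subset\mathbb Z^d$ of primitive vectors that spans $\mathbb R^d$. Its elements are the *rows* of the programs

$$(IP)\qquad \max cx:\ Bx\le\beta,\ x\in\mathbb Z^d .$$

We break ties so that the objective becomes a translation invariant total order $\succ$ on $\mathbb Z^d$. A *test set* for $\succ$ is a set of vectors $t\succ0$ such that, for every $\beta$ and every feasible point $x$ that is not optimal, some $x+t$ is feasible. A *circuit* is a primitive vector on which $d-1$ independent rows vanish. We say that $B$ has the *circuit property* if its circuits contain a test set for every $c$ with rationally independent coordinates.

Suppose that $B$ contains the unit vectors and their negatives, and choose $A$ with $\ker_{\mathbb Z}(A)=B\mathbb Z^d$. Slack variables turn $(IP)$ into a program in standard form with matrix $A$, and the circuits of $B$ correspond to those of $A$. The edge directions of the secondary polytope $\Sigma(A)$ are the circuits. Those of the state polytope $St(A)$ form the universal Gröbner basis $UGB_A$, which contains a test set for every $c$ as above [ST97]. So $B$ has the circuit property whenever $UGB_A$ consists of circuits, and in particular whenever the two polytopes have the same normal fan. Thomas and Weismantel [TW95] compare the passage from $\Sigma(A)$ to $St(A)$ with the addition of cutting planes, and show that the polytopes can agree for matrices that are not unimodular. This suggests the following question.

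*Does every configuration $B$ lie in a configuration $B'$ whose circuits contain a test set for $B'$?*

The right hand sides of the new rows vary as well. New rows therefore create new circuits, but they also create new demands on a test set.

In Section 2 we show that the answer is yes for any single order $\succ$. Thus the toric ideal of $A$ arises, by setting variables to one, from a toric ideal of the same codimension with a Gröbner basis of circuits. Earlier work gives criteria for a fixed toric ideal to be generated by circuits [BJT07], [MV12], [OH13].

Sections 3 and 4 study the local structure of configurations with the circuit property. Section 5 proves the main result: for $d\ge4$ and $R$ large, no configuration containing all primitive vectors of $[-R,R]^d$ has the circuit property.

The closest earlier results concern two stronger properties, and both apply already for $d=3$. Hoşten, Maclagan and Sturmfels [HMS04] prove that the two normal fans agree for *supernormal* configurations, and give four vectors that lie in no finite supernormal configuration; see also [BRT10]. Hyperplane arrangements with only unimodular chambers are the crystallographic ones [CRT12], and their classification [CH15] shows that not every rational arrangement extends to one. Neither obstruction applies to the circuit property. The four vectors of [HMS04], for instance, do lie in a configuration that has it (Example 5.6).

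## 2 Test sets for one objective function

We use the following form of the reducibility relation of [TW95].

**Definition 2.1** *A vector $t$* reduces *$z$ if $bt\le\max(bz,0)$ for every row $b$.*

This relation is transitive. A set of vectors $t\succ0$ is a test set if and only if every $z\succ0$ is reduced by one of them. For necessity, take $\beta=(Bz)^+$ and $x=0$.

The *restriction* of $B$ to the hyperplane $a^\perp$ of a row $a$ consists of the nonzero restrictions of the rows to $\mathbb Z^d\cap a^\perp$, made primitive by positive scaling. Its circuits are the circuits of $B$ in $a^\perp$.

We also need the Graver basis [Gr75]. This is a finite set $G=-G$ of primitive vectors such that every $z\in\mathbb Z^d$ is a sum of elements $h_i\in G$ with $(bh_i)(bh_j)\ge0$ for all rows $b$ and all $i,j$. Each summand then reduces $z$.

**Theorem 2.2** *For every configuration $B$ and every translation invariant total order $\succ$, there is a configuration $B'\supseteq B$ whose circuits $t\succ0$ form a test set for $B'$ and $\succ$.*

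*Proof.* We use induction on $d$, the case $d=1$ being trivial. Let $w$ be a row and $V=w^\perp$. Apply the theorem to the restriction to $V$ and extend the new rows arbitrarily to $\mathbb Z^d$. This gives $B_1\supseteq B$. Let $C$ be the set of circuits $t\succ0$ of $B_1$ in $V$, and let $G$ be the Graver basis of $B_1$.

No nontrivial nonnegative combination of vectors $h\succ0$ vanishes. So there is a rational $c$ that is positive on every $h\succ0$ in $G\cup C$. After a perturbation, the ratios $cg/wg$ are distinct for distinct pairs $\pm g$ in $G\setminus V$. For each such $g$ put
$$r_g=\frac{cg}{wg}\,w-c .$$
On $G\cup C$ this functional vanishes only at $\pm g$. Choose $d-1$ independent rational functionals that vanish at $g$ and are so close to $r_g$ that they have the same signs on $G\cup C$. Scale them to be primitive and add them to $B_1$. In the resulting configuration $B'$, all elements of $C$ and of $G\setminus V$ are circuits.

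Let $z\succ0$ and write $z=\sum h_i$ as above, with respect to $B_1$. Suppose first that some $h_i\succ0$ lies in $V$. Then some $t\in C$ reduces $h_i$, and hence $z$, with respect to $B_1$. All new rows are negative on $t$, because $r_gt=-ct$. So $t$ reduces $z$ with respect to $B'$.

Otherwise $ch_i<0$ for all summands in $V$. Since $r_g$ is unchanged when $w$ is negated, we may assume that $wh_i\ge0$ for all $i$. Let $t$ be a summand outside $V$ that maximizes $ch_i/wh_i$. Some summand is $\succ0$, so $t\succ0$. Let $r$ be a new row, chosen near $r_g$, with $rt>0$. Then $cg/wg>ct/wt$. Hence $r_g$, and therefore $r$, is positive on every summand, which gives $rt\le rz$. So the circuit $t$ reduces $z$ with respect to $B'$. ∎

## 3 Basic properties of universal test sets of circuits

A row is *two-sided* if its negative is also a row.

**Definition 3.1** *A configuration is* admissible *if*

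*(A1) its two-sided rows do not lie in the union of two proper subspaces, and*

*(A2) every $z\in\mathbb Z^d$ is a nonnegative combination of circuits that reduce $z$.*

**Lemma 3.2** *A configuration with (A1) and the circuit property is admissible. For $d\ge3$, every restriction of an admissible configuration is admissible.*

*Proof.* Given $z$, there are $d$ independent two-sided rows with $bz\le0$. So the circuits that reduce $z$ span a pointed cone. If $z$ were outside this cone, an open set of vectors $c$ would satisfy $cz>0>ct$ for all these circuits $t$. This contradicts the circuit property.

If $az=0$, the circuits that reduce $z$ satisfy $at\le0$, so those used in (A2) lie in $a^\perp$. Finally, two proper subspaces containing the restricted two-sided rows would pull back to two proper subspaces containing the original ones. ∎

A nonzero lattice point of a pointed cone is *irreducible* if it is not the sum of two nonzero lattice points of the cone.

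**Lemma 3.3** *Let $b,b'$ be independent functionals on $\mathbb Z^2$. Let $u$ be irreducible in the cone $\{b\ge0\ge b'\}$, with $bu>0>b'u$. If $u$ is a positive combination of lattice points $t$ with $bt\le bu$ and $b't\le0$, then each $t$ is $0$ or $u$.*

*Proof.* The functional $h=b/(bu)-b'/(b'u)$ vanishes at $u$. If $ht\ge0$, then $0\le bt\le bu$ and $b'u\le b't\le0$. So $t$ and $u-t$ lie in the cone, and $t\in\{0,u\}$. Hence $ht\le0$ for every $t$, and $hu=0$ forces equality throughout. ∎

**Lemma 3.4** *If $d=2$ and $B$ is admissible, then any two cyclically consecutive circuits form a lattice basis.*

*Proof.* Suppose that consecutive circuits $g,g'$ do not. Choose a lattice point $z=\alpha g+\alpha'g'$ with $\alpha,\alpha'>0$ and $\alpha+\alpha'$ minimal. Then $\alpha+\alpha'\le1$, and $z$ is irreducible in $\operatorname{cone}(g,g')$. Let $b,b'$ be rows vanishing at $g,g'$. If they have opposite signs at $z$, then (A2) and Lemma 3.3 show that $z$ is a circuit, which is false.

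So, after negating $g,g',z$ if necessary, both rows are negative at $z$. Every circuit that reduces $z$ then lies in $\operatorname{cone}(g,g')$. By (A2), both $g$ and $g'$ reduce $z$. No row vanishes at $z$. A two-sided row $e$, with its sign chosen so that $ez>0$, satisfies $0\le eg,eg'\le ez$, and this forces $eg=eg'$. These rows span the plane, so $g=g'$, a contradiction. ∎

From now on $B$ is admissible, and $n$ is the number of its rows up to sign. Let $Y$ be a two-dimensional subspace cut out by rows and let $g\in Y$ be a circuit. By Lemmas 3.2 and 3.4, the two circuits next to $g$ in $Y$ add up to $k(g,Y)\,g$ for an integer $k(g,Y)$. For a complete unimodular fan in the plane with $N$ rays, these integers add up to $3N-12$ [Fu93, Section 2.5]. Summing over the circuits of $Y$ up to sign, we get
$$\sum_g k(g,Y)\le3n. \tag{1}$$

Fix a circuit $g$ and a splitting $\mathbb Z^d=\mathbb Z^{d-1}\oplus\mathbb Zg$. Rows vanishing at $g$ are functionals on $\mathbb Z^{d-1}$. For any other row $a$, the hyperplane $a^\perp$ is the graph of the linear function $\ell_a(u)=-au/ag$. Put
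$$\varphi=\max_a\ell_a,\qquad W(u)=\varphi(u)+\varphi(-u).$$
Then $W$ is a seminorm. Every circuit $(u,s)$ with $u\ne0$ lies on one of these graphs, so $-\varphi(-u)\le s\le\varphi(u)$. If $x$ is a primitive vector spanning the image of $Y$, then by Lemma 3.4 the neighbors of $g$ in $Y$ are $(x,\varphi(x))$ and $(-x,\varphi(-x))$. Therefore
$$\varphi(x)\in\mathbb Z,\qquad k(g,Y)=W(x)\ge0. \tag{2}$$

For independent integer vectors, let $\gamma(b_1,\dots,b_j)$ be the index of the lattice they generate in its saturation.

**Lemma 3.5** *Let $d\ge3$, let $b_1,\dots,b_{d-1}$ be independent rows vanishing at the circuit $g$, and let $Y_i=\bigcap_{j\ne i}b_j^\perp$. Then $\gamma(b_1,\dots,b_{d-1})$ is bounded by a function of $d$ and $K=\max_ik(g,Y_i)$.*

*Proof.* Let $x_i\in\mathbb Z^{d-1}$ be the primitive vector in the image of $Y_i$ with $b_ix_i>0$, and write $v=\sum v_ix_i$. Choose rationally independent numbers $c_i\in(1,2)$, and put $c(v)=\sum c_iv_i$ and $s(v)=\sum c_iv_i^+$. If $c(v)>0$, then $\sum|v_i|\le2s(v)$. So there is a lattice point $u$ that minimizes $s$ subject to $c>0$.

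No other lattice point $v$ satisfies $c(v)>0$ and $v_i\le u_i^+$ for all $i$. Indeed, minimality would give $v^+=u^+$, so by symmetry we could assume $c(v)>c(u)$. Then $s(v-u)\le\sum c_iu_i^-<s(u)$, which is impossible.

Let $e$ be a row with $eg\ne0$, and choose a lift $z$ of $u$ with $ez\le0$. By (A2), some circuit $t$ reduces $z$ and has an image with $c>0$. This image must be $u$, and $et\le0$. If only one circuit $t$ had image $u$, every two-sided row would therefore vanish at $g$ or at $t$, contrary to (A1). So there are two such circuits, and $W(u)\ge1$. For every nonzero lattice point $v$ it follows that
$$1\le K\sum|u_i|\le2Ks(u)\le4K\sum|v_i| .$$
By Minkowski's theorem, $I=|\det(x_1,\dots,x_{d-1})|\le(4dK)^{d-1}$. Each $b_ix_i$ divides $I$, and $I\cdot\gamma(b_1,\dots,b_{d-1})=\prod b_ix_i$. ∎

**Lemma 3.6** *Let $d=3$, let $b,b'$ be independent rows vanishing at $g$, and let $u$ be as in Lemma 3.3. Then $\varphi(u)\in\mathbb Z$, and $(u,\varphi(u))$ is a circuit. If no row vanishes at both $g$ and $u$, then $\varphi$ is not differentiable at $u$.*

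*Proof.* Put $s=\lceil\varphi(u)\rceil$ and $z=(u,s)$. By (A2) and Lemma 3.3, $z$ is a positive combination of circuits that reduce it, each of the form $\pm g$ or $(u,s')$ with $s'\le\varphi(u)$. The coefficients of the latter add up to one.

Let $a$ be a row with $\ell_a(u)=\varphi(u)$, so that $az=(s-\varphi(u))\,ag$. If $ag>0$, then $g$ does not reduce $z$, so some $s'\ge s$. If $ag<0$, then $az\le0$, so every $s'\ge\varphi(u)$. In both cases some $s'$ equals $\varphi(u)$.

Two independent rows vanish at this circuit. If neither vanishes at $g$, then two different functions $\ell_a$ attain the maximum at $u$. ∎

## 4 From circuits to Farey intervals

Throughout this section $d=3$, the configuration is admissible, $e$ is a two-sided row and $g$ is a circuit in $e^\perp$. Put $k=k(g,e^\perp)$, and let $\nu$ be the number of rows other than $\pm e$ that vanish at $g$, up to sign.

Choose coordinates on $\mathbb Z^2=\mathbb Z^3/\mathbb Zg$ in which $e$ is the second coordinate. Identify a primitive vector $(p,q)$, $q>0$, with the fraction $p/q$. A row $b\ne\pm e$ that vanishes at $g$ vanishes at one fraction $x_b$. Its denominator is $\gamma(b,e)$, and $\gamma(b,b')=|\det(x_b,x_{b'})|$. The function $f(s)=\varphi(s,1)$ is convex and piecewise linear, and by (2) its slope increases by $k$ in total.

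A *Farey interval* is an interval whose endpoints $y,y'$ form a lattice basis. The mediant $y+y'$ divides it into two Farey intervals, and all Farey intervals arise from the intervals $[i,i+1]$ by such divisions. An *ancestor* of $x$ is an endpoint of a Farey interval that has $x$ in its interior. Let $D$ consist of the fractions $x_b$ and their ancestors.

**Lemma 4.1** *The function $\varphi$ is integral on $D$, and $f$ has a breakpoint at every element of $D$ that is not of the form $x_b$. At most $\nu+k$ elements of $D$ are not integers.*

*Proof.* Integrality at $x_b$ is (2). Let $y$ be an ancestor of $x_b$ and $y'$ the other endpoint of its interval. Consider the cone that contains $y$ and is bounded by $x_b$ and a half of the axis $e=0$. If $y$ is a sum of two nonzero lattice points of this cone, one of them lies in $\operatorname{cone}(y,x_b)$. That summand equals $\alpha y+\alpha'y'$ with integers $\alpha\ge1$ and $\alpha'\ge0$. Its second coordinate is at most that of $y$, so it equals $y$. Hence $y$ is irreducible. Now apply Lemma 3.6 to $b$ and the one of $\pm e$ that has the opposite sign at $y$.

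The set $D$ is closed under taking ancestors. So a non-integer $y\in D$ forms a Farey interval with each of its two neighbors in $D$. The chords of $f$ over these intervals have integer slopes, since $\varphi$ is integral on a basis. If $y$ is not of the form $x_b$, the two slopes differ. There are therefore at most $k$ such $y$. ∎

**Proposition 4.2** *Let $h\ge1$ be an integer, and let $b_1,\dots,b_N$ be rows vanishing at $g$ with $\gamma(b_i,e)>4^h$ and $\gamma(b_i,b_j)>4^h$ for $i\ne j$. Then $Nh\le\nu+k$.*

*Proof.* A non-integer fraction is the mediant of one Farey interval. Call an endpoint of largest denominator its predecessor. Passing to the predecessor divides the denominator by at most two. So $x_{b_i}$ and its first $h-1$ successive predecessors are $h$ non-integers in $D$.

If one of these is the mediant of $y,y'$, then $x_{b_i}=\alpha y+\alpha'y'$ with $1\le\alpha,\alpha'\le2^h$. If the chains of $b_i$ and $b_j$ met, we would therefore have $\gamma(b_i,b_j)\le4^h$. So the chains are disjoint, and Lemma 4.1 applies. ∎

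The next bound does not involve $\nu$. Call a row $b\neq\pm e$ *balanced* if, with $m=\gamma(b,e)$,
$$e\equiv jb\pmod m\quad\text{for an integer }j\text{ with}\quad \tfrac8{21}\le \tfrac jm\le\tfrac7{18}.$$

**Proposition 4.3** *The sum of $\gamma(b,e)$ over the balanced rows vanishing at $g$, taken up to sign, is at most $64k$.*

*Proof.* Let $b$ be such a row and $x=x_b$. There is a lattice point $y$ with $by=1$ and $ey=j$. The vectors $y_1=2x-5y$ and $y_2=8y-3x$ form a basis, and $x=8y_1+5y_2$. The bounds on $j/m$ say that the denominators of $y_1,y_2$ are positive and within a factor two of each other. Let $J$ be the Farey interval with these endpoints. The denominator $q(J)$ of its mediant is at least $m/8$.

*Claim: $f$ is not linear on $J$.* Suppose that it is. Use coordinates with respect to $y_1,y_2$, so that $x=(8,5)$ and $\varphi$ is linear on the positive quadrant $Q$. By Lemma 4.1, each of the ancestors $(3,2)$ and $(5,3)$ is a zero of a row vanishing at $g$. Since $\varphi$ is integral at $y_1,y_2$, we can change the splitting so that $\varphi=0$ on $Q$.

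One of the functions $\ell_a$ is then zero. Let $\psi$ be the maximum of the nonzero ones, which exist by (A1). It is sublinear and negative in the interior of $Q$. In the plane $b^\perp$, the circuits $g$ and $(x,0)$ are followed by a circuit $p$ in the direction $(x,\psi(x))$. By Lemma 3.4, $p=(rx,-1)$ for an integer $r\ge1$, and so $\psi(rx)=-1$. Let $a$ be a row with $ag\ne0$ and $ap=0$.

We apply Lemma 3.6 at $p$, using the splitting $\mathbb Z^3=(\mathbb Z^2\times0)\oplus\mathbb Zp$ and the rows $a,b$. The row $a$ has a constant nonzero sign in the interior of $Q$, while $b$ has opposite signs at $(1,1)$ and $(2,1)$. Let $v$ be the one of these two points at which $a$ and $b$ have opposite signs. The cone cut out by $a,b$ that contains $v$ lies in
$$\operatorname{cone}\big((8,5),(-1,0)\big)\ \text{ if }v=(1,1),\qquad \operatorname{cone}\big((8,5),(0,-1)\big)\ \text{ if }v=(2,1).$$
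In both cases $v$ is irreducible there. So $v+\lambda p$ is a circuit, where $\lambda$ is the maximum of $-b'v/b'p$ over all rows with $b'p\ne0$.

One of the two rows found above, through $(3,2)$ or $(5,3)$, strictly separates $v$ from $x$. Hence $\lambda>0$. The circuit is $(v+\lambda rx,-\lambda)$, and
$$\psi(v+\lambda rx)\le\psi(v)-\lambda<-\lambda<0 .$$
It therefore lies on none of the graphs $\ell_{a'}$ attached to $g$. This contradiction proves the claim.

By the claim, $\varphi(y_1)+\varphi(y_2)-\varphi(y_1+y_2)$ is a positive integer. Multiplied by $q(J)$, it equals the difference of the chord slopes of $f$ over the two halves of $J$. So the slope of $f$ increases by at least $q(J)$ in the interior of $J$.

Consider the family of all intervals $J$ obtained from balanced rows. Its minimal members have disjoint interiors, so their values $q(J)$ add up to at most $k$. A proper Farey subinterval $J'$ of a member $J$ has $q(J')\ge\frac43q(J)$. Summing a geometric series above each minimal member gives $\sum q(J)\le4k$. Each $J$ comes from at most two fractions $x_b$, and $m\le8q(J)$. ∎

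## 5 State polytopes that never become secondary polytopes

**Theorem 5.1** *There is an integer $R$ such that, for every $d\ge4$, no configuration containing all primitive vectors of $[-R,R]^d$ has the circuit property.*

Let $E_R$ be the set of primitive vectors in $[-R,R]^4$. A configuration containing the nonzero vectors of $\{0,\pm1\}^d$ satisfies (A1). Restricting to four coordinates by Lemma 3.2, we see that it suffices to prove:

$$\text{for some } R, \text{ no admissible configuration in } \mathbb Z^4 \text{ contains } E_R. \tag{3}$$

The idea is to restrict to a row $a$ and to choose $e\in E_R$ at random. A given row should then be balanced with $m=p$ with probability of order $p^{-2}$. Since $\sum1/p$ diverges, this contradicts (1) and Proposition 4.3. However, $E_R$ is equidistributed only modulo small numbers, so large factors of $m$ must be excluded separately. This is where the fourth dimension is used.

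### 5.1 Two incidence bounds

By the Szemerédi–Trotter theorem [SzT83], $N$ points and $L$ lines in a real projective space have $O((NL)^{2/3}+N+L)$ incidences. For $t\ge2$, the number of lines containing at least $t$ of the points is $O(N^2/t^3+N/t)$. Summing over dyadic values of $t$, in the manner of [Be83], gives the following.

**Lemma 5.2** *Consider at most $n$ points, no more than $\eta n$ of them on a line. The number of pairs that span a line with more than $T$ of the points is $O(n^2/T+\eta n^2)$.*

We also need a version with weights.

**Lemma 5.3** *Let distinct points $p_1,p_2,\dots$, finitely many, have weights $w_1\ge w_2\ge\cdots$ with sum one, and let every line have weight at most $\eta$. Choose $i,j$ independently according to the weights. The probability that $i<j$ and that the line $p_ip_j$ contains more than $T$ of the points $p_1,\dots,p_i$ is $O(T^{-1/6}+T^{1/2}\eta)$.*

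*Proof.* Put $\theta=T^{-1/6}$. The distribution is a mixture of uniform distributions on initial segments. So we may assume that $i$ is uniform on $\{1,\dots,N\}$. There are $O(\theta^{-3})$ lines with more than $\max(T,\theta N)$ of the first $N$ points, and $p_j$ lies on one of them with probability $O(\theta^{-3}\eta)$.

For the remaining lines we may also assume that $j$ is uniform on some $\{1,\dots,N'\}$. If $N'\le\theta N$, then $i<j$ has probability at most $\theta$. Otherwise consider the $L=O(N^2/t^3+N/t)$ lines with between $t$ and $2t$ of the first $N$ points. The probability that $p_ip_j$ is one of them is
$$O\Big(\frac{t\,\big((N'L)^{2/3}+N'+L\big)}{NN'}\Big)=O\big(\theta^{-1}t^{-1/3}+t/N\big).$$
The sum over dyadic $t$ between $T$ and $\theta N$ is $O(\theta^{-1}T^{-1/3}+\theta)$. ∎

### 5.2 Typical rows have small index

Assume that (3) is false, and choose an admissible $B\supseteq E_R$ for each $R$. All limits refer to $R\to\infty$, so that $n\to\infty$. A sequence $X$ of random variables is *tight* if $\lim_{M\to\infty}\limsup_R\Pr(X>M)=0$.

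Let $\rho$ be the least dimension such that, for some $\delta>0$ and infinitely many $R$, a subspace $U$ of dimension $\rho$ contains at least $\delta n$ rows up to sign. Then $2\le\rho\le4$. We pass to these values of $R$. Every subspace of smaller dimension contains $o(n)$ rows, uniformly. Let $S$ consist of the rows in $U$, keeping one of any two opposite rows.

Choose $b\in S$ and $e\in E_R$ uniformly and independently. If $\rho\ge3$, let $a$ be a further independent uniform element of $S$. If $\rho=2$, let $a$ be a unit vector outside $U$. Then $a,b,e$ are independent vectors with probability $1-o(1)$, and we ignore the remaining cases. We write $\gamma_a$ for the index in the restriction to $a^\perp$, so that
$$\gamma_a(b,e)=\frac{\gamma(a,b,e)}{\gamma(a,b)\,\gamma(a,e)} .$$

Section 4 applies to this restriction and each circuit $g$ in $a^\perp\cap e^\perp$. By (1), the corresponding numbers satisfy
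$$\sum_g(\nu_g+k_g)\le4n. \tag{4}$$

**Proposition 5.4** *The number of elements of $S$ in the span of $a,b$ is tight, and so is $\gamma(a,b,e)/\gamma(a,b)$.*

*Proof.* Let first $\rho=2$. The span of $a,b$ meets $S$ only in $b$. With probability $1-o(1)$ we have $e\notin U+\mathbb Ra$, and then different $b\in S$ vanish at different circuits of $a^\perp\cap e^\perp$. By Proposition 4.2 with $N=1$ and (4), at most $4n/h$ of them have $\gamma_a(b,e)>4^h$. So $\gamma_a(b,e)$ is tight. So is $\gamma(a,e)$, the greatest common divisor of three coordinates of $e$.

Now let $\rho\ge3$. The first assertion follows from Lemma 5.2. We show in two steps that $\gamma(a,b,e)$ is tight.

*Step 1: $\gamma(a,b)$ is tight.* If $\rho=4$, let $v$ be a third independent uniform element of $S$. If $\rho=3$, let $v$ be any row outside $U$. Let $g$ be a circuit at which $a,b,v$ vanish. We claim that $k(g,v^\perp\cap a^\perp)$ is tight.

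Fix $\varepsilon>0$. Call an element of $S$ *light* if its span with $v$ contains at most $T$ elements of $S$. For large $T$, both $a$ and $b$ are light with probability at least $1-\varepsilon-o(1)$. This is Lemma 5.2 if $\rho=4$ and is trivial if $\rho=3$.

Projection from $v$ maps the light rows at most $T$ to one onto a set of points in a projective plane, with $o(n)$ points on any line. By Lemma 5.2 there is a $T'$ such that, outside a further event of probability $\varepsilon+o(1)$, the line through the images of $a,b$ contains at most $T'$ of these points.

For fixed $v,a$, the lines through the image of $a$ correspond to circuits in $v^\perp\cap a^\perp$. By (1), at most $3n/K$ of these have $k>K$. They account for at most $3nTT'/K$ of the rows $b$ that remain. Taking $K$ large proves the claim.

If $\rho=4$, the claim holds for all three pairs among $a,b,v$. By Lemma 3.5, $\gamma(a,b,v)$ is tight, and $\gamma(a,b)$ divides it.

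If $\rho=3$, Lemma 3.5 in the restriction to $v^\perp$ shows that $\gamma_v(a,b)$ is tight. Choose $v,v'\in E_1\setminus U$ with $\gamma(v,v')=1$. If a prime divides $\gamma(a,b)$, then $a$ and $b$ are proportional modulo this prime, and one of $v,v'$ is not proportional to them. It follows that $\gamma(a,b)$ divides $\gamma_v(a,b)\gamma_{v'}(a,b)$, so it is tight.

*Step 2: the following quantity is tight:*
$$\kappa(a,b)=\frac{\gamma(a,b,e)}{\max(\gamma(a,e),\gamma(b,e))}.$$

Fix $e$. If $\rho=3$ we may assume that $e\notin U$. Divide $S\setminus\{\pm e\}$ into classes according to the span with $e$. The classes are points of a projective plane. Weight them by their sizes and order them by decreasing size. Every line has total size $o(n)$.

Let $b_1,b_2$ be distinct rows in one class, and let $a$ lie outside it. Then
$$\frac{\gamma(a,b_1,b_2)}{\gamma(b_1,b_2)}=\frac{\gamma(a,b_1,e)}{\gamma(b_1,e)},$$
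because both sides equal $\gamma(a,u,u')$ for a lattice basis $u,u'$ of the span of $b_1,e$. Therefore
$$\gamma_a(b_1,b_2)\ge\frac{\kappa(a,b_1)}{\gamma(a,b_1)\gamma(a,b_2)},\qquad \gamma_a(b_1,e)\ge\frac{\kappa(a,b_1)}{\gamma(a,b_1)}. \tag{5}$$

Since $\kappa$ is symmetric, it suffices to treat the pairs in which the class of $b$ precedes that of $a$. By Step 1 and Lemma 5.3 there are constants $C,T$ such that, outside an event of arbitrarily small probability, these pairs satisfy two conditions:

- $\gamma(a,b)\le C$;
- the class of $b$ is among the first $T$ classes on the line through the two classes.

Fix $a$, and count the rows $b$ that satisfy these conditions and have $\kappa(a,b)>4^hC^2$. Each line through the class of $a$ corresponds to a circuit $g$ in $a^\perp\cap e^\perp$. By (5) and Proposition 4.2, each class on this line contains at most $(\nu_g+k_g)/h$ such rows. By (4) there are at most $4Tn/h$ of them in all. Taking $h$ large completes Step 2.

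Finally, $\kappa(a,b)=\gamma_e(a,b)\min(\gamma(a,e),\gamma(b,e))$, so this minimum is tight. Given $e$, its two entries are independent and identically distributed. By Jensen's inequality,
$$\Pr(\gamma(a,e)>M)^2\le\Pr(\kappa(a,b)>M).$$
So $\gamma(a,e)$ and $\gamma(b,e)$ are tight, and hence so is $\gamma(a,b,e)$. ∎

### 5.3 Proof of Theorem 5.1

Let $\mathcal L$ be the event that $a\ne b$ and that their span contains at most $T$ elements of $S$. Fix $T$ such that $\Pr(\mathcal L)\ge\frac12$ for large $R$. Put $Z=\gamma_a(b,e)$ if $\mathcal L$ holds, the vectors $a,b,e$ are independent, and $b$ is balanced with respect to $e$ in the restriction to $a^\perp$. Otherwise put $Z=0$.

For fixed $a,e$, at most $T$ of the rows $b$ with $Z\ne0$ have the same restriction up to sign. Proposition 4.3 and (1) give
$$\mathbb E\,Z\le\frac{T\cdot64\cdot3n}{\delta n}=\frac{192\,T}{\delta}. \tag{6}$$

Now fix $a\neq b$ instead. Choose a basis of $\mathbb Z^4/\mathbb Za$ in which the image of $b$ is a positive multiple of $(1,0,0)$. Let $(j,y,z)$ be the image of $e$. Then $\gcd(y,z)=\gamma(a,b,e)/\gamma(a,b)$, which is tight by Proposition 5.4.

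Let $p>252$ be a prime. Call $j$ *good* if its residue modulo $p$ lies in $[8p/21,7p/18]$. There are at least $p/126-1\ge p/252$ good residues. If $\mathcal L$ holds, $j$ is good and $\gcd(y,z)=p$, then $(j,y,z)$ is primitive and $Z=p$.

Fix $M\ge p$. For a uniformly random vector modulo $M!$, the event that $j$ is good and $\gcd(y,z,M!)=p$ has probability at least
$$\frac1{252}\cdot\frac1{p^2}\prod_{\ell\text{ prime}}\Big(1-\frac1{\ell^2}\Big)>\frac1{500p^2}.$$
On this event the vector is nonzero modulo every prime up to $M$. By Möbius inversion, $e\in E_R$ is asymptotically uniform on the residue classes with that property. The limit distribution does not depend on the basis, so the bound holds for $e$ when $R$ is large, uniformly in $a,b$. Hence
$$\liminf_R\Pr(Z=p)\ge\frac1{1000p^2}-\limsup_R\Pr(\gcd(y,z)>M).$$
The last term tends to zero as $M\to\infty$. It follows that
$$\liminf_R\mathbb E\,Z\ge\sum_{p>252}\frac1{1000p}=\infty .$$
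This contradicts (6), and proves (3) and Theorem 5.1. ∎

### 5.4 Consequences and an example

**Corollary 5.5** *Let $R$ satisfy (3). Let $B$ be a configuration in $\mathbb Z^d$ that contains either all primitive vectors of $[-R,R]^d$, with $d\ge4$, or all nonzero vectors of $\{0,\pm1\}^d$, with $d\ge4R$. Let $\ker_{\mathbb Z}(A)=B\mathbb Z^d$. Then*

*(i) $UGB_A$ contains an element that is not a circuit;*

*(ii) $St(A)$ and $\Sigma(A)$ have different normal fans;*

*(iii) some closed chamber of the arrangement $\{b^\perp:b\in B\}$ has a Hilbert basis element that is not on an extreme ray.*

*Proof.* If any of the three assertions failed, $B$ would have the circuit property. For (iii), this is because every $z$ would be a sum of circuits in its own chamber, and each of them would reduce $z$. So $B$ would be admissible. In the first case this contradicts Theorem 5.1. In the second, restrict to the vectors that are constant on each of four blocks of $R$ coordinates and zero elsewhere. This subspace is cut out by rows, and the restriction contains $E_R$, contrary to (3). ∎

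**Example 5.6** The vectors $(-1,1,2)$, $(1,-1,1)$, $(0,1,0)$, $(1,0,0)$ lie in no finite supernormal configuration [HMS04, Theorem 2.3]. They are, however, among the rows
$$\pm x_3,\qquad\pm(\alpha+jx_3),\quad\alpha\in\{x_1,\ x_2,\ x_1-x_2\},\ |j|\le2 .$$
These rows divide the plane $x_3=1$ into unimodular triangles, unit parallelograms, half-strips of width one and unimodular cones, all with integer vertices. So every lattice point is a sum of circuits in its own chamber, and this configuration has the circuit property.

**Remarks 5.7** For $d=1$ the circuit property always holds. For $d=2$ one can add rows until the configuration spans the plane positively and consecutive rows form lattice bases. The two normal fans then agree [HMS04, Proposition 2.1 and Theorem 1.1]. We do not know whether every configuration in $\mathbb Z^3$ extends to one with the circuit property; the missing ingredient is an analogue of Proposition 5.4. The proof above also gives no explicit value of $R$.
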